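\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pos}{pos}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\poly}{\mathrm{poly}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\title{Relocation of compact sets in $\mathbb{R}^3$ in polynomially many steps and linear separability by width-$3$ networks of polynomial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

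\begin{abstract}
Consider finitely many compact sets in the unit cube of $\R^3$ whose $\delta$-neighborhoods can be made linearly separable by some homeomorphism. We prove that a width-$3$ deep neural network (DNN) with Leaky-ReLU, ELU or SELU activation makes these sets linearly separable with depth polynomial in $1/\delta$. Nothing is assumed about the complexity of the homeomorphism, or about how the sets are knotted and intertwined. In particular, whatever a width-$3$ DNN of any depth classifies robustly, one of polynomial depth classifies robustly too.

The topological result behind this is that polyhedra in $\R^3$ which can be pulled apart at all can be pulled apart in polynomially many elementary steps. This extends Lackenby's polynomial bound for split links from disjoint circles to arbitrary polyhedra.
\end{abstract}

\section{Introduction}\label{sec:intro}
Yang, Zhou and Zhou \cite{YZZ} showed that compact sets lying in disjoint embedded balls of $\R^n$ can be relocated to prescribed targets by a diffeomorphism. They deduced that a width-$n$ DNN can make such sets linearly separable. These existence theorems give no information on how complicated the relocation has to be. We study this in $\R^3$, the first dimension in which curves can be knotted and linked.

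\begin{question}\label{q:steps}
Suppose that compact sets in $\R^3$ can be pulled apart by a diffeomorphism. Can this be done in a number of elementary steps that is polynomial in the resolution of the sets?
\end{question}

\begin{question}\label{q:depth}
How deep must a width-$3$ DNN be in order to make such sets linearly separable?
\end{question}

With one more neuron per layer, topology plays no role. Hanin and Sellke \cite{HS} proved that ReLU networks of width $n+1$ approximate all continuous functions, and in fixed dimension their construction separates any two sets at distance $\delta$ with depth polynomial in $1/\delta$. At width $n$, networks with the activations considered here approximate diffeomorphisms \cite{DLJC,Hwang,YZZ2}, but they cannot pass one class through another. Ren and Lim \cite{RL}, for instance, show that a nonzero linking number prevents separation at every depth. A width-$3$ network has to disentangle the classes.

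The difficulty is that the disjoint balls required in \cite{YZZ} are not part of the data. Normal surface theory bounds their complexity only exponentially \cite{HLP}, and in the closely related problem of spanning an unknotted polygon by a disc, exponential complexity does occur \cite{HST}. Compressing the balls and approximating the resulting diffeomorphism therefore gives no polynomial bound.

For links there is a polynomial answer to Question \ref{q:steps}. Lackenby \cite{Lackenby} proved that a diagram of a split link with $c$ crossings can be disconnected by $(49c)^{11}$ Reidemeister moves. That theorem does not cover graphs, surfaces or solid bodies. Applying it to a link inside a dataset gives no control over what the moves do to the rest of the dataset.

This paper answers both questions for arbitrary compact sets, up to the degree of the polynomial. The main result, Theorem \ref{thm:main}, is the following. \emph{If the $\delta$-neighborhoods of compact sets $K_1,\dots,K_l\subset[0,1]^3$ can be made linearly separable by a homeomorphism, then a width-$3$ DNN of depth $(\delta\epsilon)^{-O(1)}$ maps the sets into any prescribed balls of radius $\epsilon$ centered in the cube, and depth $\delta^{-O(1)}$ suffices for linear separability.} Example \ref{ex:lower} shows that for Leaky-ReLU a positive power of $1/\delta$ is necessary. The exponent in our upper bound is large, and we have not optimized it.

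The topological part follows the strategy of \cite{Lackenby}, which builds on the open book techniques of Birman and Menasco \cite{BM}, Cromwell \cite{Cromwell} and Dynnikov \cite{Dynnikov}. A separating sphere is tiled by squares. Many parallel vertices of low valence are removed at once, and large flat regions are excluded by using a first return map to find a torus in them. The exclusion of tori uses the disc exchange argument of Jaco, Oertel and Tollefson \cite{JO,JT}. We add a class of two-dimensional complexes that represents all polyhedra and whose size the moves preserve, a short counting argument that extracts the torus, and a realization of the whole process by narrow networks without accumulation of errors. No theorem of \cite{Lackenby} is assumed.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:split} proves the polynomial splitting theorem. Section \ref{sec:lattice} turns it into a relocation by elementary collapses in a cubical lattice, and Section \ref{sec:dnn} constructs the networks.

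\section{Preliminaries and Notation}\label{sec:prelim}
Constants in $O(\cdot)$ are absolute, except that in Section \ref{sec:dnn} they may depend on the activation function. Spheres and balls are tame. We refer to \cite{RS} for collapses and regular neighborhoods, and to \cite{Matveev} for normal surfaces.

\subsection{Basic concepts of Topology}
\begin{definition}[Separability]
Compact sets in $\R^3$ are \textbf{linearly separable} if they lie in disjoint slabs bounded by parallel planes. They are \textbf{$\delta$-separable} if some homeomorphism of $\R^3$ makes their closed $\delta$-neighborhoods linearly separable. A polyhedron whose components carry labels is \textbf{split} if there are disjoint balls, one for each label, each containing all components with its label.
\end{definition}

Compact sets in disjoint slabs lie in disjoint boxes. So the $\delta$-neighborhoods of $\delta$-separable sets lie in disjoint balls, which can be taken polyhedral \cite{Moise}.

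Let $D$ be the closed unit disc, $C=\partial D$ and $\T=\R/\Z$. We regard $S^3$ as $D\times\T$ with each circle $\{p\}\times\T$, $p\in C$, shrunk to a point. The circle $C$ is the \emph{binding} and the discs $D\times\{\phi\}$ are the \emph{pages}. We think of $\phi$ as time.

\begin{definition}[Book complex]
A \textbf{book complex} $X$ consists of a finite set $V\subset C$ of \emph{marked points} and a finite list of \emph{cells} $(P,J)$. Here $P\subset V$ has two or three elements and $J\subset\T$ is a closed arc or a point. The cell is \emph{present} in the pages of $J$, and the ends of $J$ are \emph{events}. For two cells present in the same page, the hulls $\conv P$ must be disjoint or meet in a common face. Put
\[
|X|=V\cup\bigcup_{(P,J)}\conv P\times J\subset S^3 .
\]
The \textbf{size} of $X$ is the number of marked points plus the number of cells.
\end{definition}

Only the cyclic orders of the marked points and of the events matter. An arc $I\subset C$ with unmarked ends is \emph{isolated} in a page if no cell present there has marked points both inside and outside $I$.

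\begin{definition}[Moves]
A \textbf{move} is one of the following operations.
\begin{itemize}
\item \textbf{Exchange.} Let $I_1,I_2\subset C$ be adjacent arcs. Let $\T$ be divided into two closed arcs $H_1,H_2$ such that $I_i$ is isolated in all pages of $H_i$. Interchange $I_1$ and $I_2$, keeping the order within each.
\item \textbf{Retiming.} Let $I$ be isolated in all pages of a closed arc $H$. Apply one homeomorphism of $\T$ supported in $H$ to the arcs $J$ of all cells with $P\subset I$.
\end{itemize}
\end{definition}

Moving an isolated arc along $C$ creates no crossing, and cells on different sides of an isolated arc cannot cross. Hence a move produces a book complex of the same size.

\begin{definition}[Book surface]
A \textbf{book surface} for $X$ has a finite set $U\subset C\setminus V$ of \emph{vertices}. In all but finitely many pages it consists of disjoint chords that match the points of $U$ in pairs and miss $|X|$. The matching is constant between the exceptional pages, which are not events. An exceptional page contains a \emph{saddle}: a solid quadrilateral with corners in $U$, two opposite sides of which are replaced by the other two.
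\end{definition}

This is a closed surface in $S^3\setminus|X|$, and
\begin{equation}\label{eq:chi}
\chi=\#\{\text{vertices}\}-\#\{\text{saddles}\}.
\end{equation}
It separates two marked points, in the mod $2$ sense, exactly when an arc of $C$ between them contains an odd number of vertices.

A \emph{run} is a set of consecutive vertices with no marked point between them. For disjoint runs $A,B$ of equal length, $AB$ denotes the family of disjoint chords matching them; this matching reverses the order along $C$. If $A,B,E,F$ are disjoint runs of length $k$ in this cyclic order, then $k$ successive saddles replace $AB,EF$ by $BE,FA$. When no other saddle or event intervenes, we call them a \emph{stack} and treat them as simultaneous. Any consecutive saddles of a stack again form a stack.

\subsection{Neural Network Architectures}
We fix one of the following activation functions. Leaky-ReLU and ELU satisfy $\sigma(t)=t$ for $t\ge0$. For $t<0$, Leaky-ReLU is $\alpha t$ with a fixed $0<\alpha<1$, and ELU is $\alpha(e^t-1)$ with a fixed $\alpha>0$. SELU is a positive multiple of ELU.

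\begin{definition}[Width and depth]
A \textbf{width-$3$ DNN} of \textbf{depth} $L$ is a map
\[
\Phi=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0,
\]
where the $T_i:\R^3\to\R^3$ are affine and $\sigma$ acts on each coordinate.
\end{definition}

Depth adds under composition. After an arbitrarily small change of the weights, all $T_i$ are invertible and $\Phi$ is an open embedding.

\section{Splitting of Polyhedra by Polynomially Many Moves}\label{sec:split}
Fix a book complex $X$ of size $N$, with at least three marked points, and marked points $a,b$ that are separated by a sphere in $S^3\setminus|X|$. Let $W=W(X)$ be the least number of points in which such a sphere can cross $C$. We shall show that if $W>2$, then two moves decrease $W$ by a fraction at least $N^{-O(1)}$ of its value.

We first construct a cell decomposition. At each event, choose a triangulation of $\conv V$ with vertex set $V$ that contains the cells present there. Two consecutive choices both contain the cells present between the two events. They are joined by at most $2N$ diagonal flips that keep those cells, as one sees by passing through fans in the complementary polygons. We obtain $O(N^2)$ triangulated pages. They cut $S^3$ into \emph{slabs}, with at most one flip in each slab.

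The triangles of these pages and the lunes between $\conv V$ and $C$ are $2$-cells. In a slab, every chord that is not flipped sweeps out a bigon. The bigons cut the slab into $3$-cells, each lying over a lune, a triangle or the quadrilateral of a flip. This decomposes $S^3$ into $O(N^3)$ cells, and $|X|$ is a subcomplex containing all $0$-cells.

With its bigons shrunk to edges, a flip cell is a tetrahedron, and the other $3$-cells are thickened triangles and edges. Normal surface theory thus applies in the usual way. A normal disc crosses each edge of its $3$-cell at most once. It is vertical, meaning that it is swept out by a normal arc, with one exception: the quadrilateral in a flip cell that misses both diagonals is a saddle. A normal surface meets each triangulated page in arcs joining distinct edges of $C$, because the dual graph of the page is a tree. Straightening these arcs makes a normal surface that misses $|X|$ into a book surface, so \eqref{eq:chi} holds for it.

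Choose an arc of $C$ from $a$ to $b$ and a large integer $\Lambda$. Give the edges of this arc weight $2\Lambda+1$, the other edges of $C$ weight $2\Lambda$, and all chords weight $2$. The weight $w(F)$ of a surface $F$ in general position is its weighted number of intersections with the edges. A sphere separates $a$ from $b$ exactly when its weight is odd.

Let $S\subset S^3\setminus|X|$ be a sphere of least odd weight. For large $\Lambda$ we have $|S\cap C|=W$. In the normalization procedure, we keep the odd component after every compression, and a push across an edge lowers the weight by an even amount. So we may take $S$ normal. For the same reason, no sphere of least odd weight contains a \emph{fold}, that is, an arc in a $2$-cell with both ends on the same edge.

The following lemma bounds $W$ and shows that the normal discs of $S$ cannot be assembled into a torus.

\begin{lemma}\label{lem:spheres}
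Every nonempty normal surface $Z$ whose disc types all occur in $S$ is a union of spheres. Moreover, $W\le2^{O(N^3)}$.
\end{lemma}

\begin{proof}
For some $k\ge1$, we can write $kS=Z+Z'$ in normal coordinates. Place $Z$ and $Z'$ in the standard fibered neighborhood of the disc types of $S$, which misses $|X|$. Make them transverse to the fibers and to each other, with no intersection circle inside a $3$-cell. Regular exchange produces $k$ parallel copies of $S$. Each intersection circle leaves an annulus $A$ of weight zero, made of fiber segments. It joins two circles $c,c'$ of $kS$, and its interior misses $kS$. The fibers make each side of $c$ correspond to a side of $c'$. We recover $Z\sqcup Z'$ by cutting along all these circles and gluing each side of $c$ to the non-corresponding side of $c'$.

The annulus $A$ meets some $2$-cell in a fiber segment. From its ends, two arcs of $kS$ run side by side to a common edge. Taking the last segment of $A$ on the way, we may assume that these arcs do not meet $c\cup c'$ again. This gives a \emph{distinguished} pair of corresponding sides. Both have positive weight, and joining them through $A$ creates a fold.

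Since $w(S)$ is odd, each circle $c$ bounds in its copy of $S$ a unique disc $D(c)$ of weight less than $w(S)/2$. We claim that $D(c)$ and $D(c')$ have equal weight and lie on corresponding sides.

Suppose first that $c,c'$ lie in different copies of $S$. Let them bound discs $D_1,D_2$ and $D_1',D_2'$, with $D_i$ corresponding to $D_i'$. The two spheres $D_i\cup A\cup D_i'$ have total weight $2w(S)$. If they were odd, both would have least weight, although one has a fold. So they are even. Then $D_1\cup A\cup D_2'$ and $D_2\cup A\cup D_1'$ are odd, and each has weight $w(S)$. Hence $w(D_i)=w(D_i')$, as claimed.

Suppose next that $c,c'$ divide one copy of $S$ into discs $D_0,D_0'$ and an annulus $B$. If $D_0\cup A\cup D_0'$ were odd, it would have least weight and $w(B)=0$. The distinguished sides would then be $D_0,D_0'$, giving a fold. So this sphere is even. Replacing either disc in $S$ by $A$ and a parallel copy of the other disc therefore gives an odd sphere. These two spheres have total weight $2w(S)$. Thus $w(D_0)=w(D_0')$, and neither sphere has a fold. If $D_0,D_0'$ were on non-corresponding sides, one of the two spheres would join the distinguished sides. This proves the claim.

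In one copy of $S$, no two discs $D(c)$ cover the sphere, so any two are nested or disjoint. The circles thus cut this copy into one \emph{root} piece outside all the discs, and pieces each obtained from some $D(c)$ by deleting smaller discs. Call $c$ the outer boundary of the latter piece, and call all other boundaries of pieces inner. By the claim, regluing always attaches an outer boundary to an inner boundary whose disc has the same weight.

In a component of $Z\sqcup Z'$ without a root, the weights of the pieces therefore sum to zero. This is impossible for a normal surface. A component with $p$ pieces and $r\ge1$ roots has $p-r$ gluings. It follows that $r=1$ and that its planar pieces are glued along a tree, so it is a sphere.

For $k=1$ there is only one root. Hence $S$ is not a sum of two nonempty normal surfaces. The matching equations have $O(N^3)$ variables and rows of bounded norm, so the standard bound for fundamental solutions, by Cramer's rule and Hadamard's inequality \cite[Section 6]{HLP}, gives $W\le2^{O(N^3)}$.
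\end{proof}

Although $S$ may have exponentially many saddles, they fall into few parallel families.

\begin{lemma}\label{lem:stacks}
The saddles of $S$ form $O(N^3)$ stacks.
\end{lemma}

\begin{proof}
The saddles in one flip cell are parallel, and we perform them successively. Each extends through vertical discs to four points of $C$. As we go through the saddles, these four points move monotonically in four disjoint arcs. So the saddles fall into at most $N$ consecutive groups, in each of which the four edges of $C$ are fixed.

Take two consecutive saddles of a group and two corresponding chords of theirs. A vertex between the ends of these chords would have its own chord trapped between them. That chord cannot return to its edge of $C$, so it would cross the flip cell between the two saddles, which is impossible. Each group is therefore a stack. There are $O(N^2)$ flips.
\end{proof}

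Assume now that $W>2$. Since $S$ is connected, no chord lasts forever. Shrinking the band swept out by each chord to an edge tiles $S$ by its $W-2$ saddle squares. The \emph{valence} of a vertex is the number of stacks in which it takes part. It is at least $2$, and
\begin{equation}\label{eq:curv}
\sum_{p\in U}\bigl(4-\operatorname{val}(p)\bigr)=8 .
\end{equation}
Cut $C$ just outside both ends of each run of each stack. This divides the vertices into $O(N^3)$ runs, called \emph{classes}. All vertices of a class lie in the same runs of the same stacks.

Equation \eqref{eq:curv} guarantees only a few vertices of low valence. The next lemma shows that there are many.

\begin{lemma}\label{lem:many}
Some class of valence at most $3$ contains at least $cW/N^{21}$ vertices, where $c>0$ is absolute.
\end{lemma}

\begin{proof}
A \emph{flat square} of radius $R$ is a cellular immersion $f$ of the square grid $[-R,R]^2$ into $S$ that takes all lattice points to vertices of valence $4$. In Steps 1 to 3 we show that there is none for a suitable $R=O(N^9)$.

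A \emph{frame} at a vertex of valence $4$ labels its edges by $e_1,e_2,-e_1,-e_2$ in one of the two cyclic directions. Frames are transported along edges as in the grid. The edges at different vertices of a class correspond, since they start at the same stacks, so we can speak of framed classes. Number the vertices along $C$, starting at a marked point, and write $\pos$ for the number. Parallel chords reverse order, which gives the following rule.

\begin{itemize}
\item[$(*)$] If two framed vertices lie in the same framed class and their positions differ by $d$, then their neighbors in a direction $e$ have positions differing by $-d$. If these neighbors lie in the same class, of valence $4$, then they lie in the same framed class.
\end{itemize}

Suppose that $f$ is a flat square. It frames each vertex $f(x)$. The \emph{color} of a lattice point $x$ is the framed class of $f(x)$ together with the parity of $x_1+x_2$. Let $K=O(N^3)$ be the number of possible colors, and put
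\[
r=13K^2,\qquad L=6Kr,\qquad R=L+r .
\]
Choose a linear function $\ell$ that is injective on $\Z^2$ and satisfies $|\ell|<1/4$ on $[-R,R]^2$. Then
\[
h(x)=(-1)^{x_1+x_2}\pos f(x)+\ell(x)
\]
is injective on the lattice points of the square.

\emph{Step 1: a period along a row.} Call $x\in[0,L]^2$ \emph{good} if there is a vector $v$ with $\|v\|_\infty\le r$ such that $x+v$ has the color of $x$ and $h(x+v)>h(x)$. Let $d(x)$ be the least such difference $h(x+v)-h(x)$, and let $v(x)$ attain it. The fractional part of $d(x)$ determines $v(x)$.

Let $x,x'$ be adjacent good points and $v=v(x)$. By $(*)$, we have $h(x'+v)-h(x')=d(x)$. If $x'+v$ has the color of $x'$, then $d(x')\le d(x)$. Otherwise $f(x'+v)$ lies beyond the end of the class of $f(x')$, in the direction of increasing $h$, and then $d(x')<d(x)$. By symmetry $d(x)=d(x')$, so $v(x)=v(x')$.

Two points of the same color that are not good are at $\ell^\infty$-distance greater than $r$. So at most $K(L/r+1)^2\le49K^3<L$ points of $[0,L]^2$ are not good. Some row and some column consist of good points, and $v(x)$ is a constant vector $v\neq0$ on their union. Using the symmetries of the grid, we may assume that $v_2>0$, and we use the row. Every point $x$ of this row has the same color as $x+v$.

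\emph{Step 2: a balanced rectangle.} Let $P$ be the lattice path from $0$ to $(0,v_2)$ to $v$. We count the words of colors that can be read along translates of $P$. Given a sequence of framed classes, take the framed vertex of largest position from which following $P$ produces this sequence. At some step, the vertex reached is first or last in its class. Otherwise, by $(*)$, the next starting vertex would produce the same sequence. That step and that framed vertex determine the sequence. Hence there are at most $2K(2r+1)\le L$ words.

Two points $(j,i)$ and $(j+s,i)$ of our row, with $s>0$, therefore give the same word. Let
\[
\Omega=\Z^2\cap\bigl([j,j+s)\times[i,i+v_2)\bigr).
\]
The sets $\Omega$ and $\Omega+e_1$ contain each color equally often, by the vertical part of $P$. The same holds for $\Omega$ and $\Omega+e_2$. Indeed, by Step 1 the bottom row of $\Omega$ has the colors of $[j+v_1,j+s+v_1)\times\{i+v_2\}$. By the horizontal part of $P$, sliding this segment back to $[j,j+s)\times\{i+v_2\}$ exchanges equal colors at each step.

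\emph{Step 3: a normal surface with $\chi=0$.} For a vertex $p$, let $z(p)$ be the number of $x\in\Omega$ with $f(x)=p$. The \emph{type} of a unit square of the grid records the stack of its image and the run at each of its corners. The color of $x$ determines the types of the four squares at $x$. By Step 2, for each type, the number of squares of this type having a specified corner in $\Omega$ is the same for all four corners. Summing over types, we find that $z$ has the same sum $y_\tau$ over each of the four runs of a stack $\tau$.

In a slab, $S$ consists of vertical strips, each swept out by a chord, and of discs containing one saddle each. The discs of one stack are normally isotopic. Take $z(p)+z(q)$ copies of each strip with ends $p,q$, and $2y_\tau$ copies of a disc of each stack $\tau$. In a triangulated page, the number of resulting arcs between two given edges of $C$ is the sum of $z(p)+z(q)$ over the chords $pq$ of $S$ between those edges. This is the same from both adjacent slabs, so the matching equations hold. We obtain a nonempty normal surface $Z$ with disc types from $S$. It has $2|\Omega|$ vertices. It also has $2\sum_\tau y_\tau=2|\Omega|$ saddles, because $z$ is supported on vertices of valence $4$. Thus $\chi(Z)=0$, contradicting Lemma \ref{lem:spheres}.

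\emph{Step 4: counting.} Let $m$ be the number of vertices of valence at most $3$. By \eqref{eq:curv}, the vertices of valence other than $4$ have total valence at most $3m+10m$. From any framed vertex, some path that goes at most $R$ steps horizontally and then at most $R$ steps vertically reaches such a vertex; otherwise these paths would define a flat square. Stop at the first such vertex and read the path backwards. It is determined by its first edge, two lengths and the direction of the turn. Therefore $W\le26m(R+1)^2$. Since $R=O(N^9)$ and there are $O(N^3)$ classes, the lemma follows.
\end{proof}

We now remove a whole class of low valence at once.

\begin{lemma}\label{lem:reduce}
If a class $R$ of valence at most $3$ has $k$ vertices, then at most two moves give a book complex $X'$ in which a sphere still separates $a$ from $b$, and $W(X')\le W-2k$.
\end{lemma}

\begin{proof}
Restrict each stack at $R$ to the $k$ saddles with a corner in $R$.

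\emph{Valence $2$.} The two stacks divide $\T$ into arcs $H_1,H_2$. The run $R$ is matched with a run $A$ during $H_1$ and with a run $B$ during $H_2$. The binding reads
\[
A,\ I_1,\ R,\ I_2,\ B,\ I_3
\]
for some arcs $I_1,I_2,I_3$, and the fourth run of each of the two stacks lies in $I_3$. During $H_i$, for $i=1,2$, no cell of $X$ and no chord of $S$ leaves $I_i$. So we may exchange $I_1$ and $I_2$.

Define a new book surface on the binding $I_2,R',I_1,I_3$, where $R'$ is a run of length $k$. During $H_1$, delete $AR$ and give $R'$ the chords of $B$. During $H_2$, delete $RB$ and give $R'$ the chords of $A$. In both cases only an isolated arc has moved, so the chords remain disjoint and miss the new complex. At each of the two stacks, both prescriptions match $R'$ with the fourth run, so these stacks disappear. All other saddles persist.

The new surface is connected, since its graph of chords is a quotient of the old one. By \eqref{eq:chi} it is a sphere. Each of $I_1,I_2$ contains an even number of vertices, so the parity of the number of vertices between two marked points is unchanged. This sphere therefore separates $a$ from $b$, and it has $W-2k$ vertices.

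\emph{Valence $3$.} Let $A_1,A_2,A_3$ be the runs matched with $R$. Reading $C$ in a suitable direction, we may assume that they occur in this order both in time and along $C\setminus R$. Let $E_1,E_2$ be the fourth runs of the stacks at which the partner changes from $A_1$ to $A_2$ and from $A_2$ to $A_3$. The order on $C$ is
\[
R,\ A_1,\ E_1,\ A_2,\ E_2,\ A_3 .
\]
Between these two stacks, the chords $RA_2$ isolate two arcs $I\supset A_1\cup E_1$ and $I'\supset E_2\cup A_3$. The first stack does not involve $I'$, and the second does not involve $I$. We can therefore perform the intervening events and saddles of $I'$ before both stacks, and those of $I$ after both. On $X$ this is one retiming.

The two stacks are now consecutive, and all six arcs between the runs are isolated at that time. Replace the stacks by
\[
E_1A_2,\ E_2A_3\ \longrightarrow\ A_2E_2,\ E_1A_3,
\qquad\text{then}\qquad
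RA_1,\ E_1A_3\ \longrightarrow\ A_1E_1,\ RA_3 .
\]
The initial and final matchings, the vertices, the number of saddles and the connectedness are unchanged. Now $R$ has valence $2$, and the first case applies.
\end{proof}

Combining the lemmas gives the main result of this section.

\begin{theorem}\label{thm:split}
Let $X$ be a book complex of size $N$, and let $a,b$ be marked points separated by a sphere in $S^3\setminus|X|$. After $O(N^{24})$ moves, the binding is the union of two arcs that are isolated in every page, one containing $a$ and the other containing $b$.
\end{theorem}

\begin{proof}
With only two marked points there is nothing to prove. While $W>2$, choose $S$ as above and apply Lemmas \ref{lem:many} and \ref{lem:reduce}. Each round preserves the size and multiplies $W$ by at most $1-2c/N^{21}$. By Lemma \ref{lem:spheres}, we reach $W=2$ within $O(N^{24})$ rounds. Then $S$ meets every page in the same chord, whose ends divide $C$ as required.
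\end{proof}

\section{Relocation of Polyhedra in a Cubical Lattice}\label{sec:lattice}
We next realize the moves at polynomial resolution, and show that every lattice polyhedron can be brought into book form.

Let $Q=Q'=[0,M]^2$ and $\Sigma=\partial(Q\times Q')$, a $3$-sphere divided into unit cubes. The even integer $M$ is always at least a large constant times the size of the book complexes under discussion. Write $(x,\varrho)$ for the coordinates on $Q$. Attach to $Q'$ the collar $[0,M]\times\partial Q'$, with radial coordinate $\varrho$, to obtain a disc $\mathcal D$; on $Q'$ we set $\varrho=0$. Then $\Sigma$ contains the product $[0,M]\times\mathcal D$, whose first coordinate is $x$.

A \emph{lattice set} is a subcomplex of $\Sigma$. A \emph{fine set} is a subcomplex of the subdivision with mesh $1/4$. We write $X\approx Y$, and say that $X$ and $Y$ are \emph{equivalent}, if $M^{O(1)}$ elementary collapses and expansions of fine sets lead from $X$ to $Y$. Equivalent sets have ambient isotopic regular neighborhoods. So labels pass from one to the other, and being split is preserved.

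The following lemma gives two criteria for equivalence.

\begin{lemma}\label{lem:tools}
Let $X,Y$ be lattice sets that agree outside a product subcomplex $B\times F$, and let $X_b,Y_b\subset F$ be their fibers.
\begin{enumerate}
\item[(a)] If $F$ is planar and, for every $b$, we have an inclusion $X_b\subset Y_b$ that is a homotopy equivalence, then $Y$ collapses to $X$.
\item[(b)] Let $F$ be an interval. Suppose that the components of $X_b$ and $Y_b$ correspond bijectively and in order, compatibly with the inclusion of the fiber over a cell into the fibers over its faces. Suppose also that each point at which the rest of $X$ is attached to $B\times F$ lies in corresponding components. Then $X\approx Y$. The same holds for a circle $F$, if the correspondence is given on the universal cover.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $Y_b\setminus X_b$ contains $2$-cells, their sum is not a relative cycle mod $2$. Some edge outside $X_b$ then lies on exactly one of them, and we collapse from that edge. When no $2$-cells remain, the rest is a forest rooted in $X_b$, which collapses too. Do this over the open cells of $B$ in order of decreasing dimension. The argument applies equally to fine sets.

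(b) Interpolate the ends of corresponding components linearly, and round them outward to the fine lattice. Compatibility makes every intermediate set a fine set. Different components stay disjoint, since the gaps have length at least $1$ before rounding. The set changes at $M^{O(1)}$ times, and at each such time it is contained in the sets just before and just after. Part (a) applies to these inclusions.
\end{proof}

We use (a) also in the following form, which we call a \emph{slide}. The \emph{column} of $X$ over a point of $\mathcal D$ is its fiber in the $x$-direction. Let $\Delta\subset\mathcal D$ be a lattice disc bounded by arcs $\Gamma$ and $\Gamma'$. Suppose that the column is a constant $G$ over the interior of $\Gamma$, a constant $G_1$ over $\Delta\setminus\Gamma$, and a constant $G_2$ along the other side of $\Gamma$. We may change the column to $G$ over the interior of $\Gamma'$ and to $G_2$ over $\Delta\setminus\Gamma'$, because $X\cup(G\times\Delta)$ collapses to both sets. A slide can be confined to an interval of $x$-values whose ends miss $X$ over $\Delta$.

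To \emph{draw} a book complex, cut $C$ at an unmarked point and put the marked points, in order, at integer values of $x$. Identify $\T$ with $\partial Q'$ so that the events are lattice points. A marked point $i$ becomes the \emph{plate} $\{(i,0)\}\times Q'$. A chord $ij$ becomes the \emph{arch}
\[
\bigl(\{i,j\}\times[0,h_{ij}]\bigr)\cup\bigl([i,j]\times\{h_{ij}\}\bigr)\subset Q,
\]
and a triangle becomes the region between its three arches, together with those arches. Each is multiplied by its arc $J\subset\partial Q'$. The heights are positive integers, and of two nested chords that share a page, the outer one must be higher. One valid choice is $h_{ij}=|i-j|$.

Shrinking each disc $\{p\}\times Q'$, $p\in\partial Q$, to a point turns $\Sigma$ into the open book. The drawing becomes $|X|$ with some chords pressed together along their legs. In particular, a drawing is split exactly when $|X|$ is.

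\begin{lemma}\label{lem:moves}
Any two drawings of a book complex are equivalent. So are drawings of two book complexes that differ by a move.
\end{lemma}

\begin{proof}
The positions of the marked points, the heights and the positions of the events can be changed by Lemma \ref{lem:tools}(b), applied in the directions $x$, $\varrho$ and $\phi$.

\emph{Changing the cut.} Put the first marked point at $x=0$ and the others in $(0,M)$. Choose heights and an integer $\beta<M$ so that the chords at the first point are higher than $\beta$ and all others are lower. Let $O=(0,M)\times[0,\beta)$, and let $A$ be the union of the left, top and right sides of $Q$. In every page the drawing meets the contractible set $Q\setminus O$ in a contractible set. By (a), we may add $(Q\setminus O)\times\partial Q'$, and we may then add $A\times Q'$ by expansions. The same enlarged set arises from the drawing in which the first marked point has been moved to $x=M$.

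\emph{Retiming.} Use the heights $|i-j|$. The drawings in $Q$ of cells on the two sides of $I$ are disjoint. So during $H$, each circle $\{p\}\times\partial Q'$ meets cells from only one side, and (b) applies in the direction $\phi$.

\emph{Exchange.} Let $N$ be the size, and cut $C$ outside $I_1\cup I_2$. Give the chords with both ends in $I_1$, or both in $I_2$, heights at most $N$. Give all other chords heights greater than $N+1$. Isolation is an open condition on the page. We can thus position the events so that $I_1$ is isolated on a long neighborhood of the left half of $\partial Q'$, and $I_2$ on a long neighborhood of the right half. After a retiming of each $I_i$, no cell meeting $I_i$ has an event within distance $3N$ of its half.

Consider an interval of $x$-values around $I_1$. Restrict attention to $Q'$ and to the part $\varrho\le N+1$ of the collar over the left half of $\partial Q'$, extended by $2N$ at both ends. The column is constant on the interior of $Q'$, on each of the concentric arcs $\varrho=0,\dots,N$, and on the strips between them. It is empty for $\varrho>N$. Slide these arcs across $Q'$, innermost first, to disjoint arcs in the open right half of $\mathcal D$. Explicitly, the new arc number $j$ keeps the first and last $j$ steps of the old one, descends radially to $Q'$, and crosses $Q'$ vertically. Do the mirror image of this for $I_2$, and call the result $Y$.

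Over each point of the closed left half of $\mathcal D$, the column of $Y$ either contains the interval around $I_1$ or misses it. The same holds for $I_2$ over the closed right half. Perform the same construction on the exchanged complex, with the same heights and times, to obtain $Y'$. Over the left half, a column of $Y'$ arises from that of $Y$ by shortening a constant stretch on one side of $I_2$ and lengthening one on the other side. Over the right half the same is true with $I_1$ in place of $I_2$. Hence $Y\approx Y'$ by (b) in the direction $x$.
\end{proof}

It remains to reach book form. A \emph{push} is a Lipschitz map of $\R^3$ that changes only one coordinate and is nondecreasing in that coordinate. We regard bounded subsets of $\R^3$ as lying in the facet $[0,M]\times Q'$, with coordinates $(x,u,y)$, where $u$ is horizontal, $y$ is vertical, and $u=y=0$ at the center of $Q'$.

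\begin{lemma}\label{lem:fold}
Let $X_0\subset[1,k]^3$ be a subcomplex of the integer lattice of dimension at most $2$, and let $M$ be a large multiple of $k^3$. There is a lattice set $X_1$, the image of $X_0$ under a homeomorphism of $\R^3$, with the following properties.
\begin{enumerate}
\item A composition of coordinate permutations and six pushes, with Lipschitz constants $k^{O(1)}$, maps each component of $X_0$ into the corresponding component of $X_1$.
\item $X_1$ is equivalent, within $[0,M]\times\mathcal D$, to a drawing of a book complex of size $O(k^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first fold a planar grid $[1,m]\times[1,k]$, with coordinates $(\xi,z)$. Number its points along a snake:
\[
\iota(\xi,z)=\begin{cases}(z-1)m+\xi,& z\text{ odd},\\ zm+1-\xi,& z\text{ even}.\end{cases}
\]
Send each lattice point to $(\iota,0)$, and each edge of a row to a unit segment of the axis. Send each edge between rows $z$ and $z+1$ to the arch whose height equals its span, above the axis for even $z$ and below it for odd $z$. Send each square to the region between two consecutive arches. This defines an embedding $\psi$ of the rectangle, which extends to a homeomorphism of the plane.

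Three pushes map each cell into its image under $\psi$. First replace $z$ by the bilinear interpolation $H$ of $\iota$. Let $\gamma$ be the triangle wave with slopes $\pm1$ that turns at the points $zm+\frac12$ and satisfies $\gamma(\iota(\xi,z))=\xi$. Next replace $\xi$ by the median of
\[
2\xi-2m-1,\qquad 6m\bigl(\xi-\gamma(H)\bigr),\qquad 2\xi-1 .
\]
The first and last numbers are the signed heights of the arches, and an edge between two rows now reaches its full height within distance $1/3$ of its ends. Finally replace $H$ by $\rho(H)$, where
\begin{equation}\label{eq:round}
\rho=j\ \text{ on }\ [j-\tfrac13,j+\tfrac13]\quad(j\in\Z),\qquad \rho\text{ is affine in between}.
\end{equation}

Fold the first two coordinates of $X_0$, with $m=k$. This gives an axis coordinate in $[1,k^2]$ and a height $y$. Then fold this axis coordinate and the third coordinate, with $m=k^2$. This gives an axis coordinate $x$ and a height $u$. Let $X_1$ be the image under the two embeddings. Property (1) holds.

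Name the cells of $X_1$ by their original coordinate directions. Vertices and $1$-edges lie on the $x$-axis. The $2$-edges are arches in the plane $u=0$, and a $12$-square is the region between two of them, of heights $h$ and $h+2$. The $3$-edges and $13$-squares lie likewise in the plane $y=0$. A $23$-square whose $2$-edges have height $h$ consists of its two $3$-edges swept over $0\le|y|\le h$, on the appropriate side, and the region between them at the level $|y|=h$.

The horizontal lines of $Q'$ continue into the left and right parts of the collar. By Lemma \ref{lem:tools}(b), we may stretch the point $u=0$ of each line to the segment $\varrho\le2k+1$. On these segments the column depends only on $y$. For $j=2k,\dots,1$ in turn, slide the segment $\{y=j,\ \varrho\le j\}$ to the arc of the circle $\varrho=j$ that passes over the top. Treat negative $y$ symmetrically. Then use (a) to enlarge every column over $Q'$ to the column over its center.

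Now the page at the point of the left or right side of $Q'$ with $y=s$ shows the trace of $X_1$ over the path
\[
(0,0)\to(0,s)\to(\pm\infty,s)
\]
in the $(u,y)$-plane, with the corner stretched to a segment. Pages along the top and bottom of $Q'$ are the same as those with large $|s|$. Compare this set with the drawing of the following cells, each taken on the sides where the original cell lies:
\begin{itemize}
\item for a $1$-edge, its chord in all pages, for now with height $0$ and spanned by $[i,i+1]\times Q'$;
\item for a $2$-edge of height $h$, its chord for $|s|\ge h$;
\item for a $12$-square between heights $h$ and $h+2$, its quadrilateral for $|s|\ge h+1$;
\item for a $3$-edge or a $13$-square, its chord or quadrilateral for $s=0$;
\item for a $23$-square of height $h$, the chords of its two $3$-edges for $|s|\le h$, and its quadrilateral for $|s|=h$.
\end{itemize}
These cells do not cross. The chords of $2$-edges are nested or disjoint, as are those of $3$-edges, and a $3$-edge starting under a $2$-edge has disappeared before that $2$-edge appears. The two sets differ only in the heights and thicknesses of arches, and in legs and strips that stand on vertices and $1$-edges. So their components in the direction $\varrho$ correspond, and they are equivalent by (b).

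In the pages with $0<|s|<1$, no quadrilateral is attached to the chord of a $1$-edge. We collapse $(i,i+1)\times Q'$ from one such arc of pages, and then raise the remaining chord to a positive height by (b), after raising the other arches. Cutting each quadrilateral into two triangles, we have a drawing of a book complex of size $O(k^3)$.
\end{proof}

Together with Lemma \ref{lem:fold}(1), the next theorem answers Question \ref{q:steps}. Let $o$ be the center of the facet of $\Sigma$ opposite to $[0,M]\times Q'$. It will represent the point at infinity, and it gets its own label $0$. An \emph{enlargement} of a labelled fine set enlarges the part with each label while keeping different labels disjoint.

\begin{theorem}\label{thm:lattice}
In Lemma \ref{lem:fold}, suppose that $X_0$ is labelled and split. Then $M^{O(1)}$ elementary collapses and enlargements take $X_1\cup\{o\}$ to a set consisting of one point for each label.
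\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:fold}(2), walk $o$ to the $x$-axis by expansions and collapses, and expand it to a plate. We obtain a drawing of a split book complex of size $N=O(k^3)$. By Lemma \ref{lem:moves}, moves give equivalent drawings and preserve splitting.

Apply Theorem \ref{thm:split} to two marked points with different labels. The complex falls into two parts on complementary arcs. Moves on one part extend to the whole complex, with the other part carried along as a block inside one gap. We may therefore repeat the argument on each part in turn. After $O(N^{25})$ moves, the marked points are partitioned into groups with disjoint convex hulls. Each group has a single label, and each cell belongs to one group.

Draw the result with the marked points at $x=1,2,\dots$, with label $0$ first, and with heights $|i-j|$. Collapse the plate with label $0$ to a point. Choose distinct parking points $p_i$ in the facet of $o$, one for each label $i\ne0$. Among the remaining groups, some group occupies an interval $[j,j']$ containing no other remaining group. Its drawing lies in the cylinder $[j,j']\times\{\varrho\le j'-j\}$, which misses the other groups. Enlarge it to this cylinder, and collapse the cylinder to a point $p$ of the original drawing. Let $i$ be its label.

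The parts with other labels lie in disjoint balls that miss $p$, apart from points already parked. So $p$ can be joined, in their complement, to a neighborhood of the point with label $0$, and hence to $p_i$. Choose a simple edge path in the fine lattice that does this. Walk $p$ along it by expansions and collapses. If the walk meets another part with label $i$, absorb $p$ into that part at the first contact. Repeat until all groups are gone.
\end{proof}

\section{Linear separability by DNNs of polynomial depth}\label{sec:dnn}
To pass to networks, we need a quantitative form of the approximation theorems in \cite{DLJC,Hwang,YZZ2}. In this section, $\poly$ denotes a quantity bounded by a fixed power of $MR/\epsilon$, where $R\ge2$ is the radius of the ball on which we work and $\epsilon$ is the target radius. The \emph{norm} of a map on a ball is its supremum plus its Lipschitz constant.

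An isotopy $F_t$ of $\R^3$, with $0\le t\le1$ and $F_0=\mathrm{id}$, is \emph{controlled} if $F_t$, $F_t^{-1}$ and $(F_t-F_s)/(t-s)$ have norm at most $\poly$ on every ball about the origin. We then also call $F_1$ controlled. The same definition applies to $S^3\subset\R^4$. A composition of boundedly many controlled maps is controlled. A push of norm $\poly$ becomes controlled, by linear interpolation, after adding $1/\poly$ times the coordinate that it changes.

\begin{lemma}\label{lem:net}
On a ball of polynomial radius, a controlled map of $\R^3$ can be approximated to any prescribed accuracy $1/\poly$ by a width-$3$ DNN of depth $\poly$.
\end{lemma}

\begin{proof}
On a bounded set, a large bias makes $\sigma$ affine in any chosen coordinates. So one layer can apply $\sigma$ to a single coordinate of any affine frame and fix the others. SELU reduces to ELU. We first obtain two operations, in any frame of polynomial condition number:
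\begin{enumerate}
\item[(i)] the shear $x_2\mapsto x_2+g(x_1)$, for $g$ of norm $\poly$, with error $\eta$ and depth $(\poly/\eta)^{O(1)}$;
\item[(ii)] the map $x_1\mapsto x_1+\tau x_1^2$, for small $\tau$ of either sign, with error $\poly\cdot\tau^2$ and depth $(\poly/|\tau|)^{O(1)}$.
\end{enumerate}

For Leaky-ReLU we have $\sigma^{-1}(t)=-\sigma(-t)/\alpha$. An increasing piecewise linear function with slopes in $\{\alpha,1/\alpha\}$ thus costs two layers per breakpoint. Zigzags of this kind approximate every function whose slopes are close to $1$, with error $\eta$ and $\poly/\eta$ breakpoints. This gives (ii). For (i), apply $s\mapsto s+\kappa g(s)$ to the coordinate $s=x_1+\kappa x_2$, keeping $x_1,x_3$ fixed. This adds $g(x_1+\kappa x_2)$ to $x_2$, and we take $\kappa=\eta/\poly$. For ELU with $\alpha\ne1$, the single layer $\sigma(\kappa t)/\kappa$ tends to the function with slopes $\alpha$ and $1$ as $\kappa\downarrow0$, so the same argument works.

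For ELU with $\alpha=1$ and $\tau>0$,
\[
\frac{\sigma(2\tau t)}{2\tau}=t+\tau\min(t,0)^2+O(\tau^2|t|^3).
\]
Translating the interval into $t<0$ and making an affine correction gives (ii) for $\tau>0$. Conjugating by $t\mapsto-t$ gives the other sign. The substitution $s=x_1+\kappa x_2$, with $\kappa\to0$ of either sign, gives the shears with $g(t)=c\min(t-b,0)^2$ in one layer and to any accuracy. Sums of these are quadratic splines, which gives (i).

Call a vector field $u$ of norm $\poly$ \emph{available} if, for $0<\tau<1/\poly$, the map $\mathrm{id}+\tau u$ can be approximated with error $\poly\cdot\tau^2$ and depth $(\poly/\tau)^{O(1)}$. By composition, a sum of polynomially many available fields is available. The fields $g(x_1)\partial_2$ and $cx_2^2\partial_2$ are available. Conjugating (ii) by (i) shows that $c(x_2+g(x_1))^2\partial_2$ is available, and hence so is $x_2g(x_1)\partial_2$. Moreover,
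\[
\frac{\sin(\omega(x_1+\theta x_2)+b)\,(\theta\partial_1-\partial_2)+\sin(\omega x_1+b)\,\partial_2}{\theta}
+\omega x_2\cos(\omega x_1+b)\,\partial_2
\]
equals $\sin(\omega x_1+b)\partial_1$ up to an error $\poly\cdot\theta$, and the two fields in the numerator are shears. Thus both the longitudinal and the transverse parts of a Fourier mode are approximated by available fields. Using Fej\'er means of a periodic extension, we conclude that every field of norm $\poly$ is within $\eta$ of an available field, with all bounds now polynomial in $1/\eta$ as well.

Finally, divide a controlled isotopy into steps of length $\tau$. Each step has the form $F_{t+\tau}F_t^{-1}=\mathrm{id}+\tau u_t$, where $u_t$ has norm $\poly$ independently of $\tau$. It is approximated with error
\[
\tau\eta+(\poly/\eta)^{O(1)}\tau^2 .
\]
An error made at time $t$ is amplified by at most the Lipschitz constant of $F_1F_t^{-1}$, which is $\poly$. The same estimate at intermediate times keeps the approximate trajectories in a ball of polynomial radius. Sum over the $1/\tau$ steps, and choose first $\eta$ and then $\tau$ polynomially small.
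\end{proof}

The composition of all steps of Theorem \ref{thm:lattice} may have an exponential Lipschitz constant. We avoid any loss from this by rounding to the lattice at every step. Identify $\Sigma$ with the round $S^3$ by radial projection from the center of $Q\times Q'$. For a fine set $X$, let $\mathcal N_s(X)\subset\Sigma$ be its closed $\ell^\infty$-neighborhood of radius $s$, measured in units of the fine mesh.

\begin{lemma}\label{lem:collapse}
If a fine set $Y$ is obtained from $X$ by an elementary collapse, then a controlled map of $S^3$ takes $\mathcal N_{1/3}(X)$ into $\mathcal N_{1/4}(Y)$, respecting components.
\end{lemma}

\begin{proof}
The function $\rho$ of \eqref{eq:round}, applied to all four coordinates in fine units, maps $\mathcal N_{1/3}(X)$ into $X$. So $\rho_\eta=(1-\eta)\rho+\eta\,\mathrm{id}$ maps it into $\mathcal N_\eta(X)$. For $\eta\ge1/\poly$ this map is controlled, since the linear interpolation preserves each facet and radial projection is smooth on each facet.

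There is a piecewise linear homeomorphism $g$, supported near the collapsed cells, that takes $X$ into $\mathcal N_{1/10}(Y)$ and respects components. It can be chosen from finitely many local models. In geodesic coordinates on $S^3$ magnified by $M$, these maps are uniformly bi-Lipschitz and supported in a fixed ball. They therefore lie in a set of homeomorphisms that is compact in the uniform topology and independent of $M$.

Each of these homeomorphisms is uniformly approximated by diffeomorphisms supported in a slightly larger ball \cite{Moise,Munkres}, and these are smoothly isotopic to the identity within it \cite{Cerf}. By compactness, finitely many diffeomorphisms approximate them all to a given fixed accuracy. So there is a controlled map $\tilde g$, with Lipschitz constant $O(1)$, such that $\tilde g(X)\subset\mathcal N_{1/5}(Y)$. Take $\tilde g\circ\rho_\eta$ for a small constant $\eta$.
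\end{proof}

We can now answer Question \ref{q:depth}.

\begin{theorem}\label{thm:main}
Fix a Leaky-ReLU, ELU or SELU activation function. There is a constant $C_0$ with the following property. Let $0<\delta,\epsilon\le\frac12$, let $K_1,\dots,K_l\subset[0,1]^3$ be nonempty $\delta$-separable compact sets, and let $t_1,\dots,t_l\in[0,1]^3$. Then there is a width-$3$ DNN $\Phi$ of depth at most $(\delta\epsilon)^{-C_0}$ such that
\[
\Phi(K_i)\subset B^3(t_i,\epsilon)\qquad\text{for } i=1,\dots,l .
\]
In particular, a width-$3$ DNN of depth $\delta^{-O(1)}$ makes $K_1,\dots,K_l$ linearly separable.
\end{theorem}

\begin{proof}
Take a cubical grid of mesh $\delta/2$, and give label $i$ to the cubes that meet $K_i$. They lie in the $\delta$-neighborhood of $K_i$, so their $2$-skeleton $X_0$ is split. Rescale so that $X_0\subset[1,k]^3$ with $k=O(1/\delta)$. Note that $l\le k^3$. It suffices to map each labelled part of $X_0$ into its target. Indeed, we may assume that $\Phi$ is an open embedding, and then the image of a cube lies in the convex hull of the image of its boundary.

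Let $M=O(k^3)$, and let $X^{(0)}=X_1\cup\{o\},X^{(1)},\dots$ be the sequence in Theorem \ref{thm:lattice}. Regard $S^3$ as the unit quaternions, and identify $S^3\setminus\{o\}$ with $\R^3$ by stereographic projection. We construct networks $\Phi_j$ and left translations $\Theta_j$ of $S^3$ with two properties:
\begin{itemize}
\item $\Theta_j\Phi_j$ maps the part of $X_0$ with label $i$ into $\mathcal N_{1/3}$ of the part of $X^{(j)}$ with label $i$;
\item $\Theta_j(o)$ lies in $\mathcal N_{1/3}$ of the part of $X^{(j)}$ with label $0$.
\end{itemize}
Different labels are at least one fine unit apart. So these properties imply that $\Phi_j(X_0)$ lies in a ball of radius $O(M)$.

For $j=0$, take $\Theta_0=\mathrm{id}$. Apply Lemma \ref{lem:net} to the six pushes of Lemma \ref{lem:fold}, and then to the map from the facet to its stereographic image. Up to an affine map, the latter is the restriction of a fixed radial diffeomorphism.

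An enlargement requires no change. For a collapse, let $F_t$ be the isotopy of Lemma \ref{lem:collapse}. Let $\Theta^t$ be the left translation with $\Theta^t(o)=F_t\Theta_j(o)$. Then
\[
(\Theta^t)^{-1}F_t\,\Theta_j
\]
is a controlled isotopy of $S^3$ fixing $o$, and hence a controlled isotopy of $\R^3$. Approximate its end map by Lemma \ref{lem:net}, with an error corresponding to less than $1/12$ of a fine unit. Compose this network with $\Phi_j$, and put $\Theta_{j+1}=\Theta^1$. Both properties persist, and the depth has grown by $\poly$.

At the end, each label is represented by one point. Apply the same procedure once more to $\rho_\eta$, with $\eta=1/\poly$. The part of $X_0$ with label $i$ is then mapped to within any prescribed distance $1/\poly$ of a point $q_i\in\R^3$. Uniformly in $\eta$, these points lie in a ball of radius $O(M)$ and are at mutual distances at least a constant times $1/M$.

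A random direction separates the projections of the $q_i$ by $1/\poly$ with positive probability. Choose such a direction as the first coordinate axis. Move the $t_i$ by less than $\epsilon/2$ so that their second coordinates differ by at least $\epsilon/(4l)$. Shear the second and third coordinates by functions of the first, so that they take the target values at the $q_i$. Then shear the first coordinate by a function of the second. These three shears are controlled, and a last application of Lemma \ref{lem:net} gives $\Phi$.

There are $M^{O(1)}$ stages, each of depth $\poly$, which proves the bound. For linear separability, take $t_i=(i/l,0,0)$ and $\epsilon=1/(3l)$.
\end{proof}

The hypothesis of Theorem \ref{thm:main} is necessary for robust separation at any depth. This has the following consequence.

\begin{corollary}\label{cor:robust}
Let $0<\delta\le\frac12$. If a width-$3$ DNN of any depth makes the closed $\delta$-neighborhoods of $K_1,\dots,K_l\subset[0,1]^3$ linearly separable, then a width-$3$ DNN of depth $\delta^{-O(1)}$ does the same for their closed $\delta/2$-neighborhoods.
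\end{corollary}

\begin{proof}
After a small perturbation, the given network is an open embedding. By the generalized Schoenflies theorem, it agrees on a large ball with a homeomorphism of $\R^3$. So the $\delta/2$-neighborhoods are $\delta/2$-separable. Rescale them into the unit cube and apply Theorem \ref{thm:main}.
\end{proof}

We close with an example showing that the polynomial bound cannot be replaced by a subpolynomial one.

\begin{example}\label{ex:lower}
Take the points of a grid of mesh $3\delta$ in $[0,1]^3$. Their closed $\delta$-neighborhoods are disjoint balls, so every division of the points into two classes is $\delta$-separable. Suppose that width-$3$ Leaky-ReLU networks of depth $L$ separate all these divisions. Then these networks, followed by an affine threshold, shatter a set of order $\delta^{-3}$ points. They have $O(L)$ parameters and are evaluated by $O(L)$ arithmetic operations and comparisons, so their VC dimension is $O(L^2)$ \cite{GJ}. Hence $L$ is at least a constant times $\delta^{-3/2}$. The worst-case depth for Leaky-ReLU in Question \ref{q:depth} is therefore $\delta^{-\Theta(1)}$.
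\end{example}

\end{document}
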